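\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Lower bounds for the number of periods in the detectability inequality of time-periodic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic stabilization is characterized by a detectability inequality over some number of periods. For parabolic systems it is also characterized by unique continuation over $n_0$ periods, where $n_0$ is the unstable dimension. We study these two horizons for the one-dimensional heat equation with a smooth periodic potential and one scalar control acting through a fixed profile $b(x)$. For every $b\neq0$, the first horizon is unbounded over the potentials with $n_0=1$. The supremum of the second is exactly $n_0$ periods if $b$ changes sign at least $n_0$ times, and $n_0-1$ periods otherwise. For $b=\sin x$, we construct systems that are null controllable in any prescribed number of periods and satisfy no detectability inequality over fewer periods. We also construct, for this $b$, rapidly stabilizable systems that are not approximately controllable in any time.
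\end{abstract}

\section{Introduction}
\paragraph{Control system.}
Fix $T>0$. Let $Y$ be the real space $L^2(0,\pi)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We consider
\begin{equation}\label{sys}
\begin{cases}
y_t=y_{xx}+V(x,t)y+u(t)b(x),& (x,t)\in(0,\pi)\times(0,\infty),\\
y(0,t)=y(\pi,t)=0,& t>0,
\end{cases}
\end{equation}
with controls $u\in L^2(0,\infty)$, and we always assume:
\begin{itemize}
\item[$(H_1)$] The potential $V\in C^\infty([0,\pi]\times\mathbb R)$ is real and $T$-periodic in $t$.
\item[$(H_2)$] The profile $b\in Y$ is not zero.
\end{itemize}
For $\psi\in Y$, let $\varphi(\cdot;\psi)$ solve
\begin{equation}\label{adj}
\varphi_t=\varphi_{xx}+V(x,-t)\varphi,\qquad \varphi|_{x=0,\pi}=0,\qquad \varphi|_{t=0}=\psi .
\end{equation}
Then $\varphi(nT-\cdot;\psi)$ solves the adjoint equation of \eqref{sys} over $[0,nT]$, with terminal value $\psi$. Put
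$$
P\psi\triangleq\varphi(T;\psi),\qquad g(t;\psi)\triangleq\langle b,\varphi(t;\psi)\rangle .
$$
We call $g(\cdot;\psi)$ the \emph{output} of $\psi$, and say that $\psi$ is \emph{invisible} on an interval if its output vanishes there.

The operator $P$ is compact, and the following is known (see \cite{Angenent,CLM1,CLM2}).
\begin{itemize}
\item[$(F_1)$] The nonzero spectrum of $P$ consists of algebraically simple eigenvalues $\mu_1>\mu_2>\dots>0$. If $\psi_1,\psi_2,\dots$ are corresponding eigenvectors, every nonzero combination of $\psi_1,\dots,\psi_k$ has at most $k-1$ zeros in $(0,\pi)$. No nonzero solution of \eqref{adj} decays faster than every exponential.
\end{itemize}
We write $n_0\triangleq\#\{k\mid\mu_k\ge1\}$ and $Y_u\triangleq\operatorname{span}\{\psi_1,\dots,\psi_{n_0}\}$.

\paragraph{Concepts on the detectability.}
\begin{itemize}
\item The system \eqref{sys} is \emph{stabilizable} if some $T$-periodic feedback $u=K(t)y$, with $K\in L^\infty(0,\infty;\mathcal L(Y,\mathbb R))$, makes it exponentially stable. It is \emph{rapidly stabilizable} if this remains true after any constant is added to $V$.
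\item For $n\ge1$, let $\delta_n$ be the infimum of those $\delta\ge0$ for which there is $C>0$ with
\begin{equation}\label{det}
\|P^n\psi\|\le\delta\|\psi\|+C\|g(\cdot;\psi)\|_{L^2(0,nT)}\qquad\text{for all }\psi\in Y .
\end{equation}
The \emph{detectability inequality} holds over $n$ periods if $\delta_n<1$. Null controllability over $[0,nT]$ is equivalent to \eqref{det} with $\delta=0$.
\item When $n_0\ge1$, let $\tau(V)$ be the supremum of those $\ell\ge0$ for which some nonzero $\psi\in Y_u$ is invisible on $(0,\ell)$.
\item The number $Z(b)$ of \emph{sign changes} of $b$ is the supremum of those $m$ for which $b$ has alternating strict signs on some sets $E_0<\dots<E_m$ of positive measure. If $Z(b)=m<\infty$, then $(0,\pi)$ splits into $m+1$ intervals on which $b$ is alternately nonnegative and nonpositive a.e.
\end{itemize}
For \eqref{sys}, the two criteria that we examine read as follows.
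\begin{itemize}
\item[$(F_2)$] (Xu \cite[Theorem 1.1]{Xu}.) The system is stabilizable if and only if $\delta_n<1$ for some $n$.
\item[$(F_3)$] (Wang and Xu \cite[Theorem 1.1]{WangXu}; see also \cite[Theorem 3.1]{Xu}.) The system is stabilizable if and only if no nonzero $\psi\in Y_u$ is invisible on $(0,n_0T)$. This holds if and only if none of $\psi_1,\dots,\psi_{n_0}$ is invisible on $(0,T)$.
\end{itemize}

\paragraph{Main results.}
The criterion $(F_2)$ leaves $n$ unspecified. In the example of \cite{Xu}, where $V=3\sin^2t$ and $b=\sin x$, one period is enough, and $(F_3)$ suggests that $n$ might be bounded in terms of $n_0$. Our first theorem shows how much freedom the sequence $(\delta_n)$ has near examples of this form.

\begin{theorem}\label{th1}
Let $b=\sin x$, and let $a(t)$ be smooth and $T$-periodic, with mean value $\bar a$. Let $(\kappa_n)_{n\ge1}$ be a nondecreasing sequence in $\{2,3,\dots\}\cup\{\infty\}$ which tends to $\infty$ and omits infinitely many positive integers. Let $\varepsilon\in(0,1)$. Then every $C^\infty$-neighborhood of $a$ contains a potential $V$ for which:
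\begin{enumerate}[(i)]
\item $|\ln\mu_k-(\bar a-k^2)T|\le\varepsilon$ for all $k\ge1$;
\item $(1-\varepsilon)\mu_{\kappa_n}^n\le\delta_n\le(1+\varepsilon)\mu_{\kappa_n}^n$ whenever $\kappa_n<\infty$;
\item the system \eqref{sys} is null controllable over $[0,nT]$ whenever $\kappa_n=\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $b=\sin x$, and let $a$ be as above. Each of the following occurs for potentials arbitrarily close to $a$ in $C^\infty$.
\begin{enumerate}[(i)]
\item Given $n\ge1$, and provided $\bar a>4$: the system is null controllable over $[0,nT]$, while $\delta_m>1$ for $1\le m<n$.
\item Given positive numbers $\varepsilon_n$ with $\varepsilon_n^{1/n}\to0$: the system is rapidly stabilizable, it is not approximately controllable over any interval $[0,t]$, and $\delta_n\ge\varepsilon_n$ for all large $n$.
\end{enumerate}
\end{corollary}

The next two theorems hold for every profile $b$. The potentials in their proofs are large.

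\begin{theorem}\label{th2}
Let $b\in Y\setminus\{0\}$, $n\ge1$ and $\varepsilon\in(0,1)$. There is a potential $V$ for which \eqref{sys} is stabilizable, $\mu_1=2$, $\mu_2=\varepsilon$ (so that $n_0=1$), and
$$
\delta_m\ge(1-\varepsilon)2^m\qquad\text{for }1\le m\le n .
$$
\end{theorem}

\begin{theorem}\label{th3}
Let $b\in Y\setminus\{0\}$ and $N\ge1$. Let $\mathcal V_N$ be the set of potentials for which \eqref{sys} is stabilizable and $n_0=N$. Then
$$
\sup_{V\in\mathcal V_N}\tau(V)=N_bT,\qquad\text{where}\quad
N_b\triangleq\begin{cases}N,&\text{if }Z(b)\ge N,\\ N-1,&\text{if }Z(b)<N.\end{cases}
$$
If $N_b\ge1$, the supremum is not attained. In this case $N_b$ is the least number of periods that can replace $n_0$ in $(F_3)$ for all potentials with $n_0=N$.
\end{theorem}

We add some comments on these results and on earlier work.
\begin{itemize}
\item The inequality \eqref{det} comes from \cite{TWX} for time-invariant systems. For periodic parabolic systems, see also \cite{Lunardi,BMRR}. Rapid stabilizability, including the periodic case, is characterized by such inequalities in \cite{LWXY}; for \eqref{sys} it amounts to $\delta_n^{1/n}\to0$. Corollary \ref{cor}(ii) shows that no rate can be added to this statement. The paper \cite{LWXY} gives rapidly stabilizable systems that are not null controllable. In our example even approximate controllability fails at all times.
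\item In finite dimensions, a controllable periodic system of order $N$ is controllable in $N$ periods \cite{Brunovsky}. Zaitsev \cite{Zaitsev} proved that the finer bound given by the degree of the minimal polynomial of the monodromy matrix is exact. This is the closest result to Theorem \ref{th3} that we know. There the coefficient matrices are free. Here $b$ is given and independent of time, only a scalar potential can be chosen, and the answer depends on $b$.
\item Positive minimal times for null control of heat equations go back to Dolecki \cite{Dolecki}. His systems are approximately controllable in every time, so the obstruction concerns only $\delta=0$. In Corollary \ref{cor}(i) it concerns every $\delta\le1$. Over fewer than $n$ periods, there is a state whose norm grows whatever control is used.
\item Lemma \ref{lem-floquet} below is a perturbative form of the Floquet reduction in \cite{CLM1}. Using spectral data as coordinates for the potential is an idea from inverse spectral theory \cite{PT}. Passing to a decoupled limit in which the data depend nondegenerately on parameters is an idea from \cite{CdV}. What we prescribe here are the outputs of the Floquet solutions, as functions of time.
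\end{itemize}

Section 2 contains the proofs of Theorem \ref{th1} and Corollary \ref{cor}, and Section 3 those of Theorems \ref{th2} and \ref{th3}. Section 4 discusses time reversal, time regularity, and the example of \cite{Xu}.

\section{Proof of Theorem \ref{th1}}
We need three lemmas. The first expresses $\delta_n$ through invisible data.

\begin{lemma}\label{lem-delta}
We have $\delta_n=\sup\{\|P^n\psi\|\mid \|\psi\|\le1,\ \psi\text{ is invisible on }(0,nT)\}$.
\end{lemma}
\begin{proof}
Clearly $\delta_n$ is at least this supremum. Let $\delta$ exceed the supremum, and suppose that \eqref{det} fails for every $C$. Then there are unit vectors $z_j$ with
$\|P^nz_j\|>\delta+j\|g(\cdot;z_j)\|_{L^2(0,nT)}$.
A weak limit point $z$ is invisible on $(0,nT)$ and has $\|z\|\le1$. Since $P$ is compact, $\|P^nz\|\ge\delta$, a contradiction.
\end{proof}

It follows that $\delta_{n+m}\le\delta_n\delta_m$, and that adding a $T$-periodic function $a(t)$ to $V$ multiplies $\delta_n$ by $e^{n\bar aT}$. By $(F_2)$, rapid stabilizability is therefore equivalent to $\delta_n^{1/n}\to0$.

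We will produce invisible data from Lagrange's identity. If $\mu_j$, $j\in J$, are finitely many distinct numbers, then
\begin{equation}\label{lagrange}
\sum_{j\in J}\frac{\mu_j^i}{\Delta_j}=0\quad\text{for }0\le i\le |J|-2,\qquad
\Delta_j\triangleq\prod_{l\in J\setminus\{j\}}(\mu_j-\mu_l).
\end{equation}

Fix $\alpha\in(0,1)$ and $\sigma\in(1,1/\alpha)$. We call a function $\chi$ \emph{Gevrey} if $|\chi^{(j)}|\le C^{j+1}j!^\sigma$ for some $C$ and all $j$. Since $\sigma>1$, Gevrey cutoff functions exist. For a real Banach space $E$, let $\A(E)$ be the space of $T$-periodic $E$-valued functions whose Fourier coefficients satisfy
$$
\|h\|_{\A(E)}\triangleq\sum_{l\in\mathbb Z}e^{|l|^\alpha}\|\hat h(l)\|<\infty .
$$
Write $\A\triangleq\A(\mathbb R)$ and $\A^1\triangleq\{h\in\A\mid h'\in\A\}$. The weight is submultiplicative, so both are Banach algebras. They embed continuously in every $C^r$. A function with compact support in $(0,T)$ is identified with its periodic extension whenever it is regarded as an element of $\A$.

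Periodic Gevrey functions belong to $\A^1$. Moreover, if $\chi$ is Gevrey and supported in $(0,T/2)$, then
\begin{equation}\label{gevrey}
\|e^{st}\chi(t)\|_\A\le C_\chi e^{sT/2}\qquad\text{for all }s\ge0 .
\end{equation}
Indeed, $j$ integrations by parts bound $|\int\chi e^{(s-i\omega)t}dt|$ by $C^{j+1}j!^\sigma|\omega|^{-j}e^{sT/2}$. Minimizing in $j$ gives the bound $Ce^{-c|\omega|^{1/\sigma}}e^{sT/2}$, and $1/\sigma>\alpha$.

Let $\mathcal F$ be the space of rows $f=(f_k)_{k\ge1}$, and $\mathcal M$ the space of matrices $X=(X_{mk})_{m,k\ge1}$, with entries in $\A$ and finite norms
$$
\|f\|_{\mathcal F}\triangleq\sum_{k\ge1}e^k\|f_k\|_\A,\qquad
\|X\|_{\mathcal M}\triangleq\sum_{d\in\mathbb Z}e^{|d|}\sup_{m-k=d}\|X_{mk}\|_\A .
$$
Then $\mathcal M$ is a Banach algebra and $\|fX\|_{\mathcal F}\le\|f\|_{\mathcal F}\|X\|_{\mathcal M}$. Matrices act on $Y$ through the basis $e_k=\sqrt{2/\pi}\sin kx$, and $\|X(t)\|_{\mathcal L(Y)}\le\|X\|_{\mathcal M}$. To $f\in\mathcal F$ we associate the potential
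$$
q_f(x,t)\triangleq\sum_{k\ge1}f_k(t)\frac{\sin kx}{\sin x}.
$$
The map $f\mapsto q_f$ is continuous into $C^\infty$. Since
$$
\frac{\sin mx\,\sin kx}{\sin x}=\sum_{i=0}^{\min(m,k)-1}\sin\big((|m-k|+1+2i)x\big),
$$
the matrix $Q$ of multiplication by $q_f$ is
\begin{equation}\label{Q}
Q_{mk}=\sum_{i=0}^{\min(m,k)-1}f_{|m-k|+1+2i}.
\end{equation}
Thus the first row of $Q$ is $f$, and $\|Q\|_{\mathcal M}\le\sum_j\|f_j\|_\A\sum_{|d|<j}e^{|d|}\le2\|f\|_{\mathcal F}$.

\begin{lemma}\label{lem-floquet}
For small $f\in\mathcal F$ there are $X\in\mathcal M$ with zero diagonal and $D=\operatorname{diag}(D_k)\in\mathcal M$, which depend smoothly on $f$ and vanish at $f=0$, so that $U\triangleq I+X$ satisfies
\begin{equation}\label{U}
U_{mk}'+(m^2-k^2+D_k)U_{mk}=(QU)_{mk}\qquad\text{for all }m,k\ge1 .
\end{equation}
The functions
$$
\phi_k(t)\triangleq\exp\Big(-k^2t+\int_0^tD_k\Big)U(t)e_k
$$
solve $\phi_t=\phi_{xx}+q_f\phi$ with Dirichlet conditions.
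\end{lemma}
\begin{proof}
Define $\Gamma\in\mathcal L(\mathcal M)$ by $(\Gamma X)_{kk}=0$ and $(\Gamma X)_{mk}=(\partial_t+m^2-k^2)^{-1}X_{mk}$ for $m\ne k$. These inverses act on periodic functions and have symbols bounded by $1$. The system \eqref{U} is equivalent to
$$
X=\Gamma(Q+QX-XD),\qquad D=\text{the diagonal part of }Q+QX .
$$
Substitute the second equation into the first. The right side is then a polynomial in $(f,X)$ whose $X$-derivative vanishes at $(0,0)$. The implicit function theorem gives $X$, and
\begin{equation}\label{first}
X=\Gamma Q+O(\|f\|_{\mathcal F}^2).
\end{equation}
The columns of $U$ and of $U'$ decay exponentially, so $\phi_k$ can be differentiated term by term. Its equation is exactly \eqref{U}.
\end{proof}

The next lemma is the main step. It prescribes the outputs of all the $\phi_k$ at once.

\begin{lemma}\label{lem-output}
Fix a compact set $K\subset(0,T)$. Let $G_k$, $k\ge2$, be Gevrey functions supported in $K$, and put
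$$
\rho_1\triangleq0,\qquad\rho_k\triangleq e^{k^2t}(G_k'+G_k)\quad(k\ge2).
$$
If $\|\rho\|_{\mathcal F}$ is small enough, there is $f=\rho+O(\|\rho\|_{\mathcal F}^2)$ for which, on $[0,T]$,
$$
\langle e_1,\phi_1(t)\rangle=e^{-t},\qquad\langle e_1,\phi_k(t)\rangle=G_k(t)\quad(k\ge2).
$$
\end{lemma}
\begin{proof}
Take a Gevrey function $\tilde\chi$ supported in $(0,T)$ and equal to $1$ near $K$. The operator $\mathcal Ih\triangleq\tilde\chi(t)\int_0^th$ is bounded on $\A$, because $\int_0^th-t\hat h(0)$ and $t\tilde\chi$ belong to $\A$. Consider the equation
\begin{equation}\label{feq}
f+fX(f)=\big(e^{-\mathcal ID_k(f)}\rho_k\big)_{k\ge1}\qquad\text{in }\mathcal F .
\end{equation}
The exponential is smooth on the Banach algebra $\ell^\infty(\A)$, so both sides are smooth in $(f,\rho)$. At $(0,0)$ the linearized equation is $f=\rho$. Hence \eqref{feq} has a solution $f=\rho+O(\|\rho\|_{\mathcal F}^2)$.

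The left side of \eqref{feq} is the first row of $QU$. Since $\rho_1=0$ and $U_{11}=1$, the entry $(1,1)$ of \eqref{U} gives $D_1=0$. This proves the claim for $\phi_1$. For $k\ge2$, the entry $(1,k)$ reads
$$
U_{1k}'+(1-k^2+D_k)U_{1k}=\exp\Big(k^2t-\int_0^tD_k\Big)(G_k'+G_k)\qquad\text{on }[0,T].
$$
The mean of $1-k^2+D_k$ is not zero, so this equation has only one periodic solution. The function $\exp(k^2t-\int_0^tD_k)G_k$ is such a solution. It therefore equals $U_{1k}$, which proves the claim for $\phi_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We look for $V(x,t)=a(t)+q_f(x,-t)$. The term $a$ multiplies the solutions of \eqref{adj} by a positive function of $t$, and the $\mu_k$ by $e^{\bar aT}$. So we may assume $a=0$. We may also replace $b$ by $e_1$.

\emph{Step 1. Choice of the outputs.}
For each finite value $k$ of the sequence, let $d_k\triangleq\max\{n\mid\kappa_n=k\}$. Form a block $J_k$ from $k$ and from $d_k$ integers larger than $k$ that the sequence omits. By hypothesis these blocks can be chosen disjoint. Each remaining integer $k\ge2$ forms a block $J_k=\{k\}$, with $d_k\triangleq0$. The blocks partition $\{2,3,\dots\}$, with $\min J_k=k$ and $|J_k|=d_k+1$.

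Take a Gevrey function $\chi$ supported in $(0,T/2)$ and equal to $1$ on $[T/8,T/4]$. Put
$$
h_k(t)\triangleq\chi(t)\sin(16\pi kt/T),\qquad G_j\triangleq c_jh_k\quad\text{for }j\in J_k .
$$
The constants $c_j$ depend on a small $\eta>0$. We set $c_j\triangleq\eta e^{-3j^2T/4}$, unless $j$ is the minimum of a block with more than one element.

Let $J_k$ be such a block. The intervals $[e^{-(j^2+1)T},e^{-(j^2-1)T}]$ are pairwise disjoint. So there is $C_k$ such that, whenever each $\mu_j$ lies in the $j$-th interval, the numbers in \eqref{lagrange} with $J=J_k$ satisfy $|\Delta_k/\Delta_j|\le C_k$. Choose $c_k$ with
\begin{equation}\label{ck}
0<c_k\le\eta e^{-3k^2T/4},\qquad\sum_{j\in J_k\setminus\{k\}}C_k\frac{c_k}{c_j}\le\eta .
\end{equation}

Since $k\le j$ for $j\in J_k$, \eqref{gevrey} gives $\|\rho_j\|_\A\le Cc_j\,j\,e^{8j+j^2T/2}$. Hence $\|\rho\|_{\mathcal F}\le C\eta$. For small $\eta$, Lemma \ref{lem-output} provides $f$, and $f$, $X$, $D$ are all $O(\eta)$. In particular $V$ lies in the given neighborhood, $\|U(0)^{\pm1}\|_{\mathcal L(Y)}\le1+C\eta$, and
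\begin{equation}\label{diag}
P=U(0)\operatorname{diag}(\mu_j)U(0)^{-1},\qquad\ln\mu_j=-j^2T+\int_0^TD_j .
\end{equation}
This proves (i). It also places each $\mu_j$ in the $j$-th interval above.

\emph{Step 2. The invisible data.}
Write $\psi=\sum_j\xi_jU(0)e_j$ with $\xi\in\ell^2$. For $t\in[0,T]$ and integers $i\ge0$,
$$
g(t+iT;\psi)=\xi_1\mu_1^ie^{-t}+\sum_{\text{blocks }J_k}h_k(t)\sum_{j\in J_k}c_j\mu_j^i\xi_j .
$$
The $h_k$ vanish on $[T/2,T]$, and on $[T/8,T/4]$ they are orthogonal with equal norms. Therefore
\begin{equation}\label{gram}
\xi_1^2+\sum_{\text{blocks }J_k}\ \sum_{i=0}^{n-1}\Big|\sum_{j\in J_k}c_j\mu_j^i\xi_j\Big|^2\le C\|g(\cdot;\psi)\|^2_{L^2(0,nT)},
\end{equation}
and $\psi$ is invisible on $(0,nT)$ exactly when the left side vanishes. Note that the Vandermonde matrix $(\mu_j^i)_{0\le i<n,\,j\in J_k}$ is injective when $d_k<n$.

\emph{Step 3. Proof of (ii).}
Let $\kappa_n<\infty$, and let $\psi$ be invisible on $(0,nT)$. By Step 2, $\xi$ is supported in the blocks with $d_k\ge n$. For these blocks $k=\kappa_{d_k}\ge\kappa_n$. So \eqref{diag} and Lemma \ref{lem-delta} give $\delta_n\le(1+C\eta)^2\mu_{\kappa_n}^n$.

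Conversely, let $k=\kappa_n$, so that $d_k\ge n$. Put $\xi_j=c_k\Delta_k/(c_j\Delta_j)$ for $j\in J_k$, and $\xi_j=0$ otherwise. By \eqref{lagrange}, $\psi$ is invisible on $(0,nT)$. We have $\xi_k=1$, and $\|\xi\|_{\ell^2}\le1+\eta$ by \eqref{ck}. Hence $\delta_n\ge(1+\eta)^{-1}(1+C\eta)^{-2}\mu_k^n$. The constants do not depend on $n$, so (ii) holds for small $\eta$.

\emph{Step 4. Proof of (iii).}
Let $\kappa_n=\infty$. Then $d_k<n$ for all blocks, and only finitely many blocks have more than one element. The left side of \eqref{gram} controls $\xi_1$ and the coordinates in these finitely many blocks. For every other $j$, it contains the term $c_j^2\xi_j^2$, and $\mu_j^n\le\mu_j\le e^T\eta^{-1}c_j$. With \eqref{diag}, this gives \eqref{det} for $\delta=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), take $\kappa_m=2$ for $m<n$ and $\kappa_m=\infty$ for $m\ge n$. Since $\bar a>4$, we have $(1-\varepsilon)\mu_2>1$ when $\varepsilon$ is small.

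For (ii), take $\varepsilon=1/2$. Choose a nondecreasing sequence of even integers $\kappa_n\ge2$ which tends to infinity so slowly that $(\kappa_n^2-\bar a)T+2\le-n^{-1}\ln\varepsilon_n$ for large $n$. Theorem \ref{th1} gives $\delta_n\ge\varepsilon_n$ for large $n$. It also gives $\delta_n^{1/n}\to0$, which is rapid stabilizability. Finally, $\delta_n>0$ for all $n$. By Lemma \ref{lem-delta}, for each $n$ the adjoint equation has a solution over $[0,nT]$ which is never zero and has zero output. This excludes approximate controllability over $[0,t]$ for $t\le nT$.
\end{proof}

\section{Proofs of Theorems \ref{th2} and \ref{th3}}
For a general $b$ we prescribe finitely many outputs. To do so, we place the Floquet solutions in separate intervals and make the potential very negative outside these intervals.

Let $I_1,\dots,I_N\subset(0,\pi)$ be disjoint compact intervals, and let $W\in C^\infty([0,\pi])$. Let $\lambda_k$ be the largest Dirichlet eigenvalue of $\partial_x^2+W$ on $I_k$. Let $\zeta_k$ be its positive normalized eigenfunction, extended by zero, and put $\beta_k\triangleq\langle b,\zeta_k\rangle$.

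\begin{lemma}\label{lem-wells}
Suppose that $\lambda_1>\dots>\lambda_N>\lambda_*$, and that all other Dirichlet eigenvalues on $I_1,\dots,I_N$ are less than $\lambda_*$. Let $p_1,\dots,p_N$ be $T$-periodic Gevrey functions. Assume one of the following:
\begin{itemize}
\item[(A)] for all $k$, $\beta_k=0$ and $b1_{I_k}\neq0$;
\item[(B)] for all $k$, $\beta_k\ne0$ and $p_k>0$.
\end{itemize}
Then there is a potential $V$ with $\mu_k=e^{\lambda_kT}$ for $k\le N$ and $\mu_{N+1}<e^{\lambda_*T}$, and there are eigenvectors $\psi_k$ and constants $c_k\ne0$, so that
$$
g(t;\psi_k)=c_ke^{\lambda_kt}p_k(t)\qquad(t\ge0,\ 1\le k\le N).
$$
In case (B), one can take $c_k=\beta_k$ and $\psi_k$ arbitrarily close to $p_k(0)\zeta_k$ in $Y$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of $\bigcup_kI_k$. Take a smooth $\Lambda\ge0$ on $[0,\pi]$ which vanishes exactly on $\overline\Omega$. For $0\le M<\infty$, let $H_M\triangleq\partial_x^2+W-M\Lambda$, with Dirichlet conditions on $(0,\pi)$. Let $H_\infty$ be $\partial_x^2+W$ with Dirichlet conditions on $\Omega$. Functions of $H_\infty$ are extended by zero on $L^2(\Omega)^\perp$. Put $c_0\triangleq1+\|W\|_{L^\infty}$ and $s\triangleq c_0+i\omega$, $\omega\in\mathbb R$. Then
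\begin{equation}\label{resb}
\|(s-H_M)^{-1}\|\le|1+i\omega|^{-1}\qquad(0\le M\le\infty).
\end{equation}
On Fourier coefficients, $\langle\cdot,\cdot\rangle$ is extended bilinearly.

\emph{Step 1. The limit $M\to\infty$.}
The closed forms of $c_0-H_M$ increase to the form of $c_0-H_\infty$, whose domain is $H^1_0(\Omega)$. By monotone convergence of forms \cite{Simon}, the self-adjoint operators $K_M\triangleq(c_0-H_M)^{-1}-(c_0-H_\infty)^{-1}$ tend to $0$ strongly. They map the unit ball into a fixed ball of $H_0^1(0,\pi)$, which is compact in $Y$. Hence $\|K_M\|^2=\|K_M^2\|\to0$. By the continuous functional calculus and \eqref{resb},
\begin{equation}\label{conv1}
\|e^{tH_M}-e^{tH_\infty}\|\to0\quad(t>0),\qquad
\sup_\omega\|(s-H_M)^{-1}-(s-H_\infty)^{-1}\|\to0 .
\end{equation}
We claim that also
\begin{equation}\label{conv2}
\sup_\omega|s|\,\big\|1_\Omega\big[(s-H_M)^{-1}-(s-H_\infty)^{-1}\big]b\big\|\to0 .
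\end{equation}
By \eqref{resb} and density, it is enough to treat two cases. If $b\in C_c^\infty(\Omega)$, then $s(s-H_M)^{-1}b=b+(s-H_M)^{-1}H_0b$ for all $M\le\infty$, and \eqref{conv1} applies. If $b\in C_c^\infty((0,\pi)\setminus\overline\Omega)$, put $b_M\triangleq b/(s+M\Lambda)$. Then
$$
(s-H_M)^{-1}b=b_M+(s-H_M)^{-1}H_0b_M .
$$
Here $b_M=0$ on $\Omega$, $\|H_0b_M\|\le C/M$ uniformly in $\omega$, and $(s-H_\infty)^{-1}b=0$. This proves \eqref{conv2}.

Let $R_M\triangleq(\partial_t+c_0-H_M)^{-1}$ be the Fourier multiplier on $\A(Y)$ with symbol $(s-H_M)^{-1}$. By \eqref{conv1}, $R_M\to R_\infty$ in norm. Moreover, the trilinear maps
\begin{equation}\label{tri}
\A(L^\infty)\times\A(L^\infty)\times\A(Y)\ni(q_1,q_2,w)\longmapsto\langle b,R_Mq_1R_Mq_2w\rangle\in\A^1
\end{equation}
converge in norm. Indeed, the difference from the limit is
$$
\langle b,R_Mq_1(R_M-R_\infty)q_2w\rangle+\langle b,(R_M-R_\infty)1_\Omega\, q_1R_\infty q_2w\rangle .
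$$
The first term is handled by \eqref{resb} and \eqref{conv1}, and the second by \eqref{conv2} and the symmetry of the resolvents.

\emph{Step 2. The equations.}
On the orthogonal complement of $\zeta_k$ in $L^2(\Omega)$, the operator $i\omega+\lambda_k-H_\infty$ has an inverse of norm at most $C/(1+|\omega|)$.

In case (A), we choose $h_k\in C_c^\infty(\operatorname{int}I_k)$ with $h_k\zeta_k\perp\zeta_k$ so that
\begin{equation}\label{mult}
m_k(\omega)\triangleq\langle b,(i\omega+\lambda_k-H_\infty)^{-1}(h_k\zeta_k)\rangle
\quad\text{satisfies}\quad\inf_\omega(1+|\omega|)|m_k(\omega)|>0 .
\end{equation}
To see that this is possible, first replace $h_k\zeta_k$ by $b1_{I_k}$, which is orthogonal to $\zeta_k$. The resulting continuous function of $\omega$ has positive real part, since $\lambda_k$ is the largest eigenvalue on $I_k$. It is asymptotic to $\|b1_{I_k}\|^2/(i\omega)$ at infinity. So it satisfies the lower bound. This bound survives small $L^2$ perturbations of $b1_{I_k}$, and the admissible functions $h_k\zeta_k$ are dense in the complement of $\zeta_k$ in $L^2(I_k)$.

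Take $\chi_k\in C^\infty([0,\pi])$ equal to $1$ on $I_k$ and to $0$ on the other intervals. The unknowns are $w_k\in\A(Y)$, $v_k\in\A$ and, in case (A) only, $\nu_k\in\mathbb R$. Put
$$
q\triangleq\sum_{k}\big(v_k(t)h_k(x)+\nu_k\chi_k(x)\big)\ \text{ in case (A)},\qquad
q\triangleq\sum_kv_k(t)\chi_k(x)\ \text{ in case (B)},
$$
and $S_kw\triangleq R_M[(c_0-\lambda_k+q)w]$. We solve, for $k=1,\dots,N$,
\begin{equation}\label{eqs}
w_k-S_kw_k=0\ \text{ in }\A(Y),\qquad\langle b,S_k^2w_k\rangle=c_kp_k\ \text{ in }\A^1 .
\end{equation}
In case (B), $c_k=\beta_k$. In case (A), $c_k=\gamma$ is a small parameter, and we add the condition that $\langle w_k,\zeta_k\rangle$ has mean value $1$.

For $M<\infty$, \eqref{eqs} says that $e^{\lambda_kt}w_k$ solves $\varphi'=(H_M+q)\varphi$ and that $\langle b,w_k\rangle=c_kp_k$. We have written $S_k^2w_k$ in place of $w_k$ in order to use \eqref{tri}. By Step 1, the maps defining these equations converge, with their derivatives, uniformly on bounded sets as $M\to\infty$ and $\gamma\to0$. The limit equations have the solution
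$$
w_k^0=\zeta_k,\ \ v_k^0=0,\ \ \nu_k^0=0\ \text{ in case (A)};\qquad
w_k^0=p_k\zeta_k,\ \ v_k^0=p_k'/p_k\ \text{ in case (B)}.
$$
Let $q^0$ be the corresponding value of $q$.

\emph{Step 3. The linearization of the limit equations is invertible.}
Dots denote variations. Given $F\in\A(Y)$ and $G\in\A^1$, the $k$-th linearized equations are
$$
\dot w_k-z=F,\qquad\langle b,z-S_kF\rangle=G,\qquad\text{where }z\triangleq S_k\dot w_k+R_\infty(\dot qw_k^0).
$$
In case (A), the mean of $\langle\dot w_k,\zeta_k\rangle$ is also given. Since $w_k^0$ is supported in $I_k$, only unknowns with index $k$ occur. We take $z$ as the unknown in place of $\dot w_k=z+F$. It has values in $L^2(\Omega)$, and the equations become
$$
(\partial_t+\lambda_k-H_\infty-q^0)z=\dot qw_k^0+\tilde F,\qquad\langle b,z\rangle=\tilde G,
$$
with known data $\tilde F=1_\Omega(c_0-\lambda_k+q^0)F\in\A(Y)$ and $\tilde G=G+\langle b,S_kF\rangle\in\A^1$.

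In case (A), write $z=\xi(t)\zeta_k+z^\perp$ with $z^\perp\perp\zeta_k$. Then $\xi'=\dot\nu_k+\langle\tilde F,\zeta_k\rangle$. Periodicity determines $\dot\nu_k$, and the mean value condition then determines $\xi$. Next,
$$
z^\perp=(\partial_t+\lambda_k-H_\infty)^{-1}\big(\dot v_kh_k\zeta_k+\tilde F^\perp\big).
$$
Since $\beta_k=0$, the condition $\langle b,z\rangle=\tilde G$ says that the Fourier multiplier $m_k$ maps $\dot v_k$ to a known element of $\A^1$. By \eqref{mult}, there is exactly one such $\dot v_k\in\A$.

In case (B), write $z=p_j\tilde z$ on each $I_j$. This removes $q^0$ and gives
$$
(\partial_t+\lambda_k-H_\infty)\tilde z=\dot v_k\zeta_k+\text{a known element of }\A(Y).
$$
Write $\tilde z=\xi(t)\zeta_k+\tilde z^\perp$. The part $\tilde z^\perp$ is determined by the data, and its time derivative lies in $\A(Y)$. The condition $\langle b,z\rangle=\tilde G$ then prescribes $\beta_kp_k\xi$ in $\A^1$. This determines $\xi\in\A^1$, and the equation for $\xi'$ determines $\dot v_k\in\A$.

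In both cases the linearization is a bounded bijection.

\emph{Step 4. Conclusion.}
By the implicit function theorem with continuous parameters, \eqref{eqs} has solutions for large $M$ (and small $\gamma\neq0$), and they tend to the limit solution. Put
$$
V(x,t)\triangleq W(x)-M\Lambda(x)+q(x,-t),\qquad\psi_k\triangleq w_k(0).
$$
Then $V$ satisfies $(H_1)$, $P\psi_k=e^{\lambda_kT}\psi_k$, and the outputs are as required.

It remains to locate the other eigenvalues. Expand $P$ in the Dyson series for $H_M+q$. By \eqref{conv1} and dominated convergence, $P$ tends in norm to the same series for $H_\infty+q^0$. On each $I_k$, the function $q^0$ depends only on $t$ and has mean zero. So the limit is $e^{TH_\infty}$. This operator has no spectrum on the circle $|\mu|=e^{\lambda_*T}$, and exactly $N$ eigenvalues outside it, counted with multiplicity. The same is therefore true of $P$ when $M$ is large and $\gamma$ is small.
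\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Step 1. The upper bound.}
Let $V\in\mathcal V_N$, and suppose that $\psi=\sum_{k\le N}\xi_k\psi_k\ne0$ is invisible on $[0,\ell]$, with $\ell>0$. Let $r$ be the number of nonzero $\xi_k$. We have
$$
g(t+iT;\psi)=\sum_k\mu_k^i\,\xi_k\,g(t;\psi_k).
$$
If $\ell\ge rT$, the Vandermonde system with $0\le i<r$ makes some $\psi_k$ invisible on $(0,T)$, contrary to $(F_3)$. Hence $\ell<rT\le NT$.

Suppose now that $\ell\ge(N-1)T$. Then $r=N$. The Vandermonde system at $t=0$, with $0\le i<N$, gives $\langle b,\psi_k\rangle=0$ for all $k\le N$. We claim that $Z(b)\ge N$.

Otherwise, let $x_1<\dots<x_m$, with $m=Z(b)<N$, separate intervals on which $b$ has alternating signs. By $(F_1)$, the determinant $\det(\psi_k(y_j))_{1\le j,k\le m+1}$ does not vanish on the connected set $0<y_1<\dots<y_{m+1}<\pi$, so it has a constant sign there. Evaluated at $(x_1,\dots,x_m,x)$, it defines a function $w(x)$ in $Y_u$ which vanishes only at the $x_j$ and changes sign at each of them. Then $\langle b,w\rangle\ne0$, a contradiction.

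Thus $\ell<N_bT$ in all cases, and $\tau(V)=0$ if $N_b=0$. Since $Y_u$ is finite-dimensional, the supremum defining $\tau(V)$ is attained. Hence $\tau(V)<N_bT$ if $N_b\ge1$.

\emph{Step 2. The lower bound when $Z(b)\ge N$.}
Take $E_0<\dots<E_N$ as in the definition of $Z(b)$. Choose disjoint compact intervals $I_k\subset(0,\pi)$ so that $I_k$ meets both $E_{k-1}$ and $E_k$ in positive measure. Then $\langle b,h\rangle$ takes all real values as $h$ ranges over the nonnegative functions in $C_c^\infty(\operatorname{int}I_k)$. Add a suitable such $h$ to the first Dirichlet sine function of $I_k$, and normalize. We get a function $\zeta_k$, positive inside $I_k$, with $\langle b,\zeta_k\rangle=0$.

The function $\zeta_k''/\zeta_k$ is constant near the ends of $I_k$. So there is a smooth $W$ equal to $\lambda_k-\zeta_k''/\zeta_k$ on each $I_k$. Since $\zeta_k$ is positive, $\lambda_k$ is the largest eigenvalue on $I_k$. The gap to the next eigenvalue does not depend on $\lambda_k$. We choose $\lambda_1>\dots>\lambda_N>0=\lambda_*$ smaller than all these gaps.

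Let $\varepsilon\in(0,T)$, and let $G\ne0$ be a Gevrey function supported in $(T-\varepsilon,T)$. Apply case (A) of Lemma \ref{lem-wells}, with $p_k=e^{-\lambda_kt}G$ on $[0,T]$. By $(F_3)$, the resulting $V$ belongs to $\mathcal V_N$. With $J=\{1,\dots,N\}$ in \eqref{lagrange}, put
\begin{equation}\label{psi}
\psi\triangleq\sum_{k=1}^N\frac{\psi_k}{c_k\Delta_k}.
\end{equation}
For $t\in[0,T]$ we have $g(t+iT;\psi)=G(t)\sum_k\mu_k^i/\Delta_k$. This vanishes if $i\le N-2$, and also if $t\le T-\varepsilon$. Hence $\tau(V)\ge NT-\varepsilon$.

\emph{Step 3. The lower bound for every $b$.}
Choose distinct Lebesgue points $x_1,\dots,x_N$ of $b$ in $(0,\pi)$ with $b(x_k)\ne0$. Fix any $\lambda_1>\dots>\lambda_N>\lambda_*$. Let $I_k$ have center $x_k$ and small length $r_k$, and let $W=\lambda_k+\pi^2/r_k^2$ on $I_k$. The largest eigenvalue on $I_k$ is $\lambda_k$, the next is $\lambda_k-3\pi^2/r_k^2$, and
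\begin{equation}\label{beta}
\beta_k=\Big(\frac{2\sqrt2}{\pi}b(x_k)+o(1)\Big)\sqrt{r_k}\qquad\text{as }r_k\to0 .
\end{equation}
Take a Gevrey function $\theta:[0,T]\to[0,1]$ which is $0$ on $[0,T-\varepsilon]$ and $1$ near $T$. The function
$$
p_k(t)\triangleq e^{-\lambda_kt}\big(1-\theta(t)+\theta(t)e^{\lambda_kT}\big),\qquad t\in[0,T],
$$
extends to a positive periodic Gevrey function with $p_k(0)=1$. So case (B) of Lemma \ref{lem-wells} applies when the $r_k$ are small. For $\psi$ given by \eqref{psi} and $t\in[0,T]$,
$$
g(t+iT;\psi)=(1-\theta(t))\sum_k\frac{\mu_k^i}{\Delta_k}+\theta(t)\sum_k\frac{\mu_k^{i+1}}{\Delta_k}.
$$
This vanishes if $i\le N-3$, and also if $i=N-2$ and $t\le T-\varepsilon$. Taking $\lambda_*=0$, we obtain $V\in\mathcal V_N$ with $\tau(V)\ge(N-1)T-\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
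Use the construction of Step 3 above, with $N=n+2$, $e^{\lambda_1T}=2$, $e^{\lambda_2T}=\varepsilon$, and $\theta=0$ on $[0,T/2]$. We can arrange $1/2\le\|\psi_k\|\le2$. The system is stabilizable by $(F_3)$, and
$$
\psi\triangleq\psi_1+\sum_{k=2}^N\frac{\beta_1\Delta_1}{\beta_k\Delta_k}\,\psi_k
$$
is invisible on $(0,nT)$. Keep all $\lambda_k$ and $r_2,\dots,r_N$ fixed, and carry out the construction for smaller and smaller $r_1$. By \eqref{beta}, the coefficients in the sum tend to zero. Hence $\|P^m\psi\|/\|\psi\|\to2^m$ for $1\le m\le n$. Lemma \ref{lem-delta} gives the result.
\end{proof}

\section{Further discussions}
\subsection{On the direction of time in the dual system}
Statement $(b_1)$ in \cite[Subsection 3.1]{Xu} (arXiv version) says that $y'=A(t)y+B(t)u$ is stabilizable if and only if the system $z'=A(t)^*z$, $w=B(t)^*z$ can be stabilized by periodic output injection. The coefficients of this second system should be evaluated at $-t$, as in \eqref{adj}. Without this change the statement fails, even for \eqref{sys}, where $A(t)^*=A(t)$. The criterion $(F_2)$ is not affected.

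\begin{proposition}
Let $b=\sin x$. There are potentials $V$, arbitrarily close to the constant $5$ in $C^\infty$, for which \eqref{sys} is stabilizable although the Dirichlet problem $z_t=z_{xx}+V(x,t)z$ has an exponentially growing solution with $\langle b,z(t)\rangle\equiv0$.
\end{proposition}
\begin{proof}
Take nonzero nonnegative Gevrey functions $\chi_3$ and $\chi_4$, supported in $(0,T/2)$ and $(T/2,T)$ respectively. Apply Lemma \ref{lem-output} with $G_3=\eta\chi_3$, $G_4=\eta\chi_4$ and all other $G_k=0$. Put $V\triangleq5+q_f$. For small $\eta>0$, the function $z=e^{5t}\phi_2$ is the required growing solution.

The equation \eqref{adj} is reduced by Lemma \ref{lem-floquet} applied to $f(-\cdot)$. Denote the resulting matrix by $I+\tilde X(-t)$. We have $n_0=2$. The output of $\psi_1$ is not zero, because $\tilde X_{11}=0$. By $(F_3)$, it remains to show that $\tilde X_{12}\ne0$.

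Suppose that $\tilde X_{12}=0$. The entry $(1,2)$ of \eqref{U} gives $(f+f\tilde X)_2=0$. By \eqref{feq}, also $(f+fX)_2=0$. Subtract these equalities and use \eqref{first}, \eqref{Q} and $f=\rho+O(\eta^2)$. On $[0,T/2]$, where $\rho_4$ vanishes, we obtain
\begin{equation}\label{second}
\rho_3\big[(\partial_t+5)^{-1}\rho_4-(-\partial_t+5)^{-1}\rho_4\big]=O(\eta^3).
\end{equation}
On this interval the bracket equals $\eta(C_1e^{-5t}-C_2e^{5t})$, where $C_1$ and $C_2$ do not depend on $\eta$, and
$$
(e^{5T}-1)C_1=\int_0^Te^{21t}(\chi_4'+\chi_4)\,dt=-20\int_0^Te^{21t}\chi_4\,dt\ne0 .
$$
So the left side of \eqref{second} is $\eta^2$ times a fixed nonzero function. This is impossible for small $\eta$.
\end{proof}

\subsection{On the regularity of the potential}
In Theorem \ref{th1} and Corollary \ref{cor}, the function $V-a$ is analytic in $x$ and Gevrey of order $1/\alpha$ in $t$. Since $\alpha\in(0,1)$ was arbitrary, every order greater than $1$ can be reached.

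Analyticity in time cannot be reached. Suppose that $t\mapsto V(\cdot,t)\in L^\infty(0,\pi)$ is real analytic and that \eqref{sys} is rapidly stabilizable. The solutions of \eqref{adj} are then analytic for $t>0$ (see \cite[Section 3.4]{Henry}). So a vector $\psi$ that is invisible on $(0,T)$ is invisible on $(0,\infty)$. By Lemma \ref{lem-delta}, $\|P^n\psi\|\le\delta_n\|\psi\|$, which decays faster than every exponential. Hence $\psi=0$ by $(F_1)$, and $\delta_1=0$. For such systems \eqref{det} holds over one period, with every $\delta>0$.

\subsection{Example}
\begin{example}
Let $T=\pi$ and $b=\sin x$, as in \cite[Subsection 3.3]{Xu}.

For $V=3\sin^2t$ the control reaches only the first mode, and Lemma \ref{lem-delta} gives $\delta_n=e^{-5\pi n/2}$. By Corollary \ref{cor}(ii), arbitrarily small smooth periodic perturbations make the system rapidly stabilizable, while $\delta_n\ge e^{-n\ln\ln n}$ for all large $n$.

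Now take $a=3+3\sin^2t$, so that $\bar a=9/2$. All nearby potentials have $n_0=2$. Since $Z(b)=0$, Theorem \ref{th3} shows that their stabilizability is decided by unique continuation on $Y_u$ over a single period. By Corollary \ref{cor}(i), the least number of periods in the detectability inequality nevertheless takes every positive integer value in every $C^\infty$-neighborhood of $a$, even among null controllable systems.
\end{example}

\begin{thebibliography}{99}
\bibitem{Angenent} S. Angenent, The zero set of a solution of a parabolic equation, J. Reine Angew. Math. 390 (1988), 79--96.
\bibitem{BMRR} M. Badra, D. Mitra, M. Ramaswamy and J.-P. Raymond, Stabilizability of time-periodic evolution equations by finite dimensional controls, SIAM J. Control Optim. 58 (2020), 1735--1768.
\bibitem{Brunovsky} P. Brunovsk\'y, Controllability and linear closed-loop controls in linear periodic systems, J. Differential Equations 6 (1969), 296--313.
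\bibitem{CLM1} S.-N. Chow, K. Lu and J. Mallet-Paret, Floquet theory for parabolic differential equations, J. Differential Equations 109 (1994), 147--200.
\bibitem{CLM2} S.-N. Chow, K. Lu and J. Mallet-Paret, Floquet bundles for scalar parabolic equations, Arch. Rational Mech. Anal. 129 (1995), 245--304.
\bibitem{CdV} Y. Colin de Verdi\`ere, Construction de laplaciens dont une partie finie du spectre est donn\'ee, Ann. Sci. \'Ecole Norm. Sup. 20 (1987), 599--615.
\bibitem{Dolecki} S. Dolecki, Observability for the one-dimensional heat equation, Studia Math. 48 (1973), 291--305.
\bibitem{Henry} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{LWXY} H. Liu, G. Wang, Y. Xu and H. Yu, Characterizations of complete stabilizability, SIAM J. Control Optim. 60 (2022); arXiv:2012.07253.
\bibitem{Lunardi} A. Lunardi, Stabilizability of time-periodic parabolic equations, SIAM J. Control Optim. 29 (1991), 810--828.
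\bibitem{PT} J. P\"oschel and E. Trubowitz, Inverse Spectral Theory, Academic Press, 1987.
\bibitem{Simon} B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, J. Funct. Anal. 28 (1978), 377--385.
\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, Pure Appl. Anal. 2 (2020), 93--122.
\bibitem{WangXu} G. Wang and Y. Xu, Equivalent conditions on periodic feedback stabilization for linear periodic evolution equations, J. Funct. Anal. 266 (2014); arXiv:1305.1711.
\bibitem{Xu} Y. Xu, Characterization by detectability inequality for periodic stabilization of linear time-periodic evolution systems, arXiv:2010.12137 (2020).
\bibitem{Zaitsev} V. Zaitsev, Continuous-time linear periodic systems: a note on the controllability interval length, IEEE Trans. Automat. Control 67 (2022), 520--525.
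\end{thebibliography}

\end{document}
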